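# Enlarge and Verify: A Short Proof for the Gomory-Chvátal Verification Closure in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Pokutta proved that the verification closure of the Gomory-Chvátal procedure equals the integer hull for every rational polytope in $\mathbb R^2$. We give a short, self-contained proof that applies to every compact convex set in $\mathbb R^2$. Given a point of the set outside its integer hull, we take the convex hull of the set with at most two suitable integer points. A line through two integer points of the enlarged set then cuts off the given point, and a single split verifies the cut. We also shorten the proofs of their two other main structural results, on the properties that verification closures inherit and on their rank for a family of polytopes in the 0/1 cube.

## 1 Introduction

Repeated rounds of Gomory-Chvátal (GC) cuts produce the integer hull of a rational polytope, but the number of rounds is unbounded even in the plane [3]. Dey and Pokutta [4] showed that these cuts are much more effective when they are used to check inequalities proposed in advance. In the plane, one round is then enough. The purpose of this paper is to give a simple proof of that theorem.

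For a compact convex set $P\subseteq\mathbb R^n$, let $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$. We abbreviate $\{x\in\mathbb R^n\mid cx\le d\}$ to $\{cx\le d\}$. The GC closure is
$$\mathrm{GC}(P):=\bigcap_{\pi\in\mathbb Z^n}\Big\{\pi x\le\big\lfloor\max_{y\in P}\pi y\big\rfloor\Big\},\qquad \mathrm{GC}(\emptyset):=\emptyset .$$
An *open split* is a set $\{\pi_0<\pi x<\pi_0+1\}$ with $\pi\in\mathbb Z^n\setminus\{0\}$ and $\pi_0\in\mathbb Z$.

**Definition 1** ([4]). *Let $\mathrm M$ be a cutting-plane operator. An inequality $cx\le d$ with $(c,d)\in\mathbb Z^n\times\mathbb Z$ is* verifiable *for $P$ if $\mathrm M(P\cap\{cx\ge d+1\})=\emptyset$. The* verification closure *$\partial\mathrm M(P)$ is the set of points that satisfy all verifiable inequalities.*

In the plane, an edge of $P_I$ is easy to verify with GC cuts. The difficulty is that $P_I$ may have too few edges, or none. We therefore borrow an edge from the integer hull of a larger set. The next example shows that this set must be chosen with some care.

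**Example 1.** Let $P:=\operatorname{conv}\{(0,0),(\frac12,0),(\frac32,-\frac12)\}$ and $z:=(\frac12,0)$. Here $P_I=\{(0,0)\}$. Adding the point $(0,1)$ does not help, because $\operatorname{conv}(P\cup\{(0,1)\})$ contains $(1,0)$ and so has $z$ in its integer hull. If we add $(1,-1)$ instead, the new integer hull is the segment from $(0,0)$ to $(1,-1)$. Its line gives the inequality $x_1+x_2\le0$, which $z$ violates. This inequality is verifiable, since $P\cap\{x_1+x_2\ge1\}=\{(\frac32,-\frac12)\}$ lies in the open split $\{-1<x_2<0\}$. □

The original proof [4, Theorem 8] has four cases, one for each possible dimension of $P_I$. The two-dimensional case is treated directly. For the others, $P$ is made full-dimensional and some of its facets are deleted. A descent argument then supplies "minimally infeasible" integer points for the remaining facets, and these reduce each case to an earlier one. Deleting facets may leave an unbounded lattice-free set, which is handled with a result of Lovász [5]. We know of no later proof. The closest later work concerns the split rank of planar polyhedra [1, 2] and passes through their corner relaxations.

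**Outline and contribution.** The paper [4] does not single out one main theorem. We take as our target its Theorem 8, which has the longest proof. In Section 2 we prove that $\partial\mathrm{GC}(P)=P_I$ for all compact convex $P\subseteq\mathbb R^2$. Two ideas come from [4]: the split attached to an edge (Lemma 1, which is their first case written in coordinates) and the enlargement of $P$ by integer points. What is new is to fix the point to be cut off and adapt the enlargement to it (Lemma 2). This one step replaces the three remaining cases, the preprocessing of $P$, the descent and Lovász's result. It also makes rationality and polyhedrality unnecessary.

Section 3 is independent of Section 2. It treats the two other results of [4] that could be called main, namely Theorems 1 and 4 there. The gain in that section is smaller: we keep the original ideas and shorten both arguments by testing one point at a time.

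## 2 Compact convex sets in $\mathbb R^2$

In this section we establish the following result.

**Theorem 1.** *Let $P\subseteq\mathbb R^2$ be a compact convex set. Then $\partial\mathrm{GC}(P)=P_I$. More precisely, every $z\notin P_I$ violates an inequality $cx\le d$ with $(c,d)\in\mathbb Z^2\times\mathbb Z$ such that $P\cap\{cx\ge d+1\}$ is contained in an open split.*

We need two lemmas. The first produces the split.

**Lemma 1.** *Let $K\subseteq\mathbb R^2$ be convex, let $c\in\mathbb Z^2$ have coprime entries, and let $d\in\mathbb Z$. Suppose that $cx\le d$ holds on $K\cap\mathbb Z^2$, with equality at two or more of these points. Then $K\cap\{cx\ge d+1\}$ is contained in an open split.*

*Proof.* By convexity, $K$ contains two consecutive integer points of the line $\{cx=d\}$. The set $K\cap\{cx=d+1\}$ is convex and has no integer point, so it lies strictly between two consecutive integer points of its line. Affine unimodular maps preserve open splits. We may therefore choose coordinates in which $cx-d=x_2$, the first pair is $(0,0),(1,0)$, and the second pair is $(0,1),(1,1)$.

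Let $x\in K$ with $x_2\ge1$. The segments from $x$ to $(0,0)$ and to $(1,0)$ lie in $K$, so they meet $\{x_2=1\}$ strictly between $(0,1)$ and $(1,1)$. Hence
$$\frac{x_1}{x_2}>0\qquad\text{and}\qquad 1+\frac{x_1-1}{x_2}<1,$$
that is, $0<x_1<1$. □

The second lemma adds an integer point in a new direction while keeping $z$ outside the integer hull.

**Lemma 2.** *Let $K\subseteq\mathbb R^2$ be compact and convex, and let $z\in K\setminus K_I$. Suppose that a line $L$ contains $z$ and $K\cap\mathbb Z^2$. Then there is a point $w\in\mathbb Z^2\setminus L$ such that $K':=\operatorname{conv}(K\cup\{w\})$ satisfies $z\notin K'_I$.*

*Proof.* Since $z\notin K_I$, one of the two closed rays of $L$ starting at $z$ contains no integer point of $K$. Call it $R$. Let $v$ be the first integer point of $R$, or any point of $R\setminus K$ if $R$ has no integer point. Then $v\notin K$, so some closed half-plane $H$ contains $K$ but not $v$. As $z\in H$, we have $H\cap R\subseteq[z,v)$, and thus
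$$H\cap R\cap\mathbb Z^2=\emptyset. \tag{1}$$

No line contains all the integer points of a half-plane, so $H\setminus L$ contains integer points. Let $w$ be one that is nearest to $K$ in Euclidean distance, and note that $K'\subseteq H$. The distance $\delta$ from $w$ to $K$ is positive, because $K\cap\mathbb Z^2\subseteq L$.

Every point of $K'$ other than $w$ has the form $\lambda w+(1-\lambda)y$ with $y\in K$ and $0\le\lambda<1$. Its distance to $K$ is therefore at most $\lambda\delta<\delta$. By the choice of $w$, all integer points of $K'$ other than $w$ lie on $L$, and by (1) they lie on the open ray $L\setminus R$. A convex combination of the integer points of $K'$ is thus off $L$ if it gives $w$ positive weight, and in $L\setminus R$ otherwise. In neither case is it $z$. □

*Proof of Theorem 1.* We begin with the second assertion. Let $z\notin P_I$. If $z\notin P$, then by compactness some rational, and hence some integral, vector $c$ satisfies $cx<cz$ on $P$. With $d:=\lceil cz\rceil-1$ we get $cz>d$ and $P\cap\{cx\ge d+1\}=\emptyset$.

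Now let $z\in P$. Start with $K:=P$. As long as some line contains $z$ and $K\cap\mathbb Z^2$, replace $K$ by the set $K'$ of Lemma 2. This happens at most twice: the first step adds an integer point $w\ne z$, and the second adds an integer point off the line through $z$ and $w$.

At the end we have $P\subseteq K$ and $z\notin K_I$, and no line contains both $z$ and $K_I$. So $K_I$ is either a two-dimensional polygon or a segment whose line misses $z$. In both cases $z$ violates an inequality $cx\le d$ that is valid for $K_I$ and tight at two of its vertices. Scale it so that $c$ is integral with coprime entries; then $d\in\mathbb Z$. By Lemma 1, $K\cap\{cx\ge d+1\}$ is contained in an open split, and hence so is $P\cap\{cx\ge d+1\}$.

For the first assertion, observe that a compact convex set inside $\{\pi_0<\pi x<\pi_0+1\}$ has empty GC closure, since both $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$ hold on that closure. The inequalities found above are therefore verifiable, and $\partial\mathrm{GC}(P)\subseteq P_I$. Conversely, GC cuts remove no integer point, so every verifiable inequality holds on $P\cap\mathbb Z^2$ and hence on $P_I$. □

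## 3 General properties and rank of verification closures

In this section $\mathrm M$ assigns a closed convex set to every rational polytope, or to every compact convex set. Its domain may also be restricted to subsets of the cubes $[0,1]^n$. We use the following properties from [6, 4], numbered as in [4]. Properties 3–6 concern sets $P$ in a cube.

- **Property 1.** $P_I\subseteq\mathrm M(P)\subseteq P$.
- **Property 2.** If $P\subseteq Q$, then $\mathrm M(P)\subseteq\mathrm M(Q)$.
- **Property 3.** $\mathrm M(P\cap F)=\mathrm M(P)\cap F$ for every face $F$ of the cube.
- **Property 4.** If $P$ misses a facet of the cube, then $\mathrm M(P)$ lies in the opposite facet.
- **Property 5.** $\mathrm M(\tau(P))=\tau(\mathrm M(P))$ if $\tau$ replaces $x_i$ by $1-x_i$, or if $\tau(x)=(x,x_i)$.
- **Property 6.** The same identity holds if $\tau$ embeds the cube as a face of a larger cube by inserting coordinates fixed at $0$ or $1$.
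- **Property 8.** $\mathrm M(P\cap F)=\mathrm M(P)\cap F$ if $F=\{ax=b\}$, where $(a,b)$ is integral and $ax\le b$ holds on $P$.

Admissible operators also satisfy a Property 7, short verification, which we do not use. For each result we list in brackets the properties assumed of $\mathrm M$. Both theorems below rest on the following test.

**Lemma 3.** *(Property 2) A point $z$ belongs to $\partial\mathrm M(P)$ if and only if $\mathrm M(P\cap\{cx\ge\lceil cz\rceil\})\neq\emptyset$ for all $c\in\mathbb Z^n$.*

*Proof.* For integral $d$, the point $z$ violates $cx\le d$ exactly when $d+1\le\lceil cz\rceil$. Among these $d$, the set $P\cap\{cx\ge d+1\}$ is smallest for $d+1=\lceil cz\rceil$. □

### 3.1 Inherited properties

The next theorem contains [4, Theorem 1], which states that $\partial\mathrm M$ is almost admissible when $\mathrm M$ is admissible. Tilting $c$ by multiples of $a$ is the idea used there.

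**Theorem 2.** *(Properties 1, 2) The operator $\partial\mathrm M$ has Properties 1, 2 and 4. It also has each of Properties 3, 5, 6 and 8 that $\mathrm M$ has.*

*Proof.* The set $\partial\mathrm M(P)$ is closed and convex. An integer point of $P$ passes the test of Lemma 3. A point $z\notin P$ fails it for any integral $c$ with $cx<cz$ on $P$. This gives Property 1, and Property 2 is immediate from the test. For Property 4, if $P$ misses the facet $x_i=1$ then $x_i\le0$ is verifiable, and if it misses $x_i=0$ then $-x_i\le-1$ is verifiable.

Each map in Properties 5 and 6 has the form $\tau(x)=Ax+t$ with $A$ and $t$ integral, and every integral vector equals $cA$ for some integral $c$. For integral $c$,
$$\tau(P)\cap\{cy\ge\lceil c\,\tau(z)\rceil\}=\tau\big(P\cap\{cAx\ge\lceil cAz\rceil\}\big).$$
If $\mathrm M$ commutes with $\tau$, then by Lemma 3 we have $\tau(z)\in\partial\mathrm M(\tau(P))$ exactly when $z\in\partial\mathrm M(P)$. Since $\partial\mathrm M(\tau(P))\subseteq\tau(P)$, the operator $\partial\mathrm M$ commutes with $\tau$.

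For Properties 3 and 8, let $F$ be cut out by $ax=b$, where $(a,b)$ is integral and $ax\le b$ holds on the cube or on $P$, respectively. Properties 1 and 2 give $\partial\mathrm M(P\cap F)\subseteq\partial\mathrm M(P)\cap F$. Conversely, let $z\in\partial\mathrm M(P)\cap F$ and $c\in\mathbb Z^n$. For $j=0,1,2,\dots$ put
$$P_j:=P\cap\{(c+ja)x\ge\lceil(c+ja)z\rceil\}=P\cap\{cx\ge\lceil cz\rceil+j(b-ax)\}.$$
The compact sets $\mathrm M(P_j)$ decrease with $j$ and are non-empty by Lemma 3, so they have a common point $y$. Since $y\in P_j$ for all $j$, we have $ay=b$. Thus $y\in\mathrm M(P_0)\cap F=\mathrm M(P_0\cap F)$. As $c$ was arbitrary, Lemma 3 gives $z\in\partial\mathrm M(P\cap F)$. □

### 3.2 Rank of $A_n$

Let $F_n^k$ be the set of points of $\{0,\frac12,1\}^n$ with exactly $k$ coordinates equal to $\frac12$. Put $A_n^k:=\operatorname{conv}(F_n^k)$ and $A_n:=A_n^1$, so that $(A_n)_I=\emptyset$. As in [4, Remark 3], we assume that $\mathrm M$ is defined on the compact convex subsets of the cubes, so that $\partial\mathrm M$ can be iterated. The rank of $A_n$ is the least $j$ with $(\partial\mathrm M)^j(A_n)=\emptyset$. The next theorem contains [4, Theorem 4], and the face used in its proof is adapted from [4, Lemma 14].

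**Theorem 3.** *(Properties 1, 2, 6) Let $\ell\in\mathbb N$, and suppose that $A_n^{k+\ell}\subseteq\mathrm M(A_n^k)$ for all $n$ and $k\ge1$ with $k+\ell\le n$. Then the rank of $A_n$ with respect to $\partial\mathrm M$ exceeds $\lfloor\frac{n-1}{2\ell+1}\rfloor$.*

*Proof.* We show that $F_n^{k+2\ell+1}\subseteq\partial\mathrm M(A_n^k)$ whenever $k+2\ell+1\le n$. Convexity, monotonicity and induction then give $(\partial\mathrm M)^j(A_n)\supseteq A_n^{1+j(2\ell+1)}\ne\emptyset$ for $j\le\frac{n-1}{2\ell+1}$.

Let $z\in F_n^{k+2\ell+1}$ and $c\in\mathbb Z^n$. List the fractional coordinates $i$ of $z$ by decreasing $|c_i|$, and call these values $\gamma_1\ge\gamma_2\ge\cdots$. Fix the first $\ell+1$ listed coordinates at $1$ if $c_i\ge0$ and at $0$ otherwise. Fix the integral coordinates at their values in $z$. This defines a face $G$ of the cube of dimension $k+\ell$.

A point $y\in F_n^k\cap G$ differs from $z$ in exactly $\ell$ of the free coordinates, so
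$$cy-cz\ \ge\ \tfrac12(\gamma_1+\dots+\gamma_{\ell+1})-\tfrac12(\gamma_{\ell+2}+\dots+\gamma_{2\ell+1})\ \ge\ \tfrac12\gamma_1 .$$
Now $cz\in\frac12\mathbb Z$, and $cz\in\mathbb Z$ if $\gamma_1=0$. Hence $cy\ge\lceil cz\rceil$. Therefore $A_n^k\cap\{cx\ge\lceil cz\rceil\}$ contains $\operatorname{conv}(F_n^k\cap G)$, which is a copy of $A_{k+\ell}^k$. By Property 6 and the hypothesis, this copy has non-empty $\mathrm M$-closure. Property 2 and Lemma 3 give $z\in\partial\mathrm M(A_n^k)$. □

## 4 Concluding remarks

Theorem 1 also has a consequence for the split closure $\mathrm{SC}(P):=\bigcap_S\operatorname{conv}(P\setminus S)$, where $S$ ranges over the open splits. Let $P\subseteq\mathbb R^2$ be compact and convex. If $P\cap\{cx\ge d+1\}\subseteq S$, then $cx<d+1$ on the compact set $\operatorname{conv}(P\setminus S)$, and so $cx\le d$ holds on $\mathrm{GC}(\mathrm{SC}(P))$. Hence $\mathrm{GC}(\mathrm{SC}(P))=P_I$.

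For rational polyhedra in the plane, the bound of two on the split rank is folklore; proofs through corner relaxations appear in [1, Remark 34] and [2, Appendices A and B]. For bounded sets, Lemmas 1 and 2 give it directly.
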